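\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[A short proof of an expected $L_2$-discrepancy bound]{A short proof of the expected $L_2$-discrepancy bound for the stratified sampling models of Xian and Xu}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Divide $[0,1]^d$ into $m^d$ equal cubes, where $m,d\ge2$. Merge two adjacent cubes at the corner $(1,\dots,1)$ and bisect their union by a descending cut of angle $\theta\in[0,\pi/2]$. Xian and Xu proved that the resulting stratified sample has expected squared $L_2$-discrepancy at most that of jittered sampling, with equality only for $\theta=0,\pi/2$. They also found an explicit upper bound and the best angle. We give a short, self-contained proof of all these statements, including the exact size of the gain. One integral identity in one variable and three elementary moments replace their region-by-region integration.
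\end{abstract}

\maketitle

\section{Introduction}

A sample is evenly spread if every test box receives about its fair share of the points. The error in this share, measured in mean square, is the subject of this note.

\textbf{$L_2$-discrepancy.} Let $\lambda$ be Lebesgue measure. For a set $\cP$ of $N$ points in $[0,1]^d$, put
\[
L_2^2(\cP)=\int_{[0,1]^d}\Big(\frac{\#(\cP\cap[0,z))}{N}-\lambda([0,z))\Big)^2dz .
\]

In \textbf{stratified sampling}, one random point is drawn from each cell of a partition. The grid of $N=m^d$ equal cubes gives \textbf{jittered sampling}, whose expected star discrepancy is estimated in \cite{PS,Do}. Kirk and Pausinger \cite{KiP} computed its expected squared $L_2$-discrepancy exactly. Partitions of the square into two cells were studied by Pausinger, Rachh and Steinerberger \cite{PRS}. Kiderlen and Pausinger \cite[Example 2 and Lemma 2]{KP1} showed that the antidiagonal gives the best such partition into convex cells of equal area. In \cite{KP2} they inserted this cut into two corner cells of the grid, and so proved that jittered sampling is not optimal among convex equivolume partitions.

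Xian and Xu \cite{XX1} allowed the cut to have any angle $\theta\in[0,\pi/2]$. Write $\cP_\theta$ for the resulting sample, so that $\cP_{\pi/2}$ is the jittered sample. Their main results, stated for $m\ge d\ge2$, are
\[
\E L_2^2(\cP_\theta)\le \E L_2^2(\cP_{\pi/2})
\qquad\text{and}\qquad
\E L_2^2(\cP_\theta)\le\frac{d}{N^{1+1/d}}+\frac{P(\theta)}{3^{d-2}N^3},
\]
where $P(\theta)\le0$ is explicit. In \cite{XX2} they combined the same calculation with \cite{KiP} to obtain an exact formula for all $m\ge2$. Both papers integrate the squares of two piecewise quadratic distribution functions. This takes six double integrals over four regions for steep cuts, and a second calculation of the same kind for shallow cuts.

We prove these results for all $m,d\ge2$ without subdividing the cells or working out the piecewise formulas. Only the product of the two distribution functions matters. Along a horizontal line, each factor is an average over one uniform random variable, namely the position of the cut at a random lower height. The integral of the product can therefore be read off from three moments. A single cubic polynomial results, and it covers all angles.

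The theorems are not new, and neither are the preliminary reductions. The variance formula \eqref{var} is \cite[Proposition 2]{KP1}. The passage to the product appears, for two points in the square, in \cite[Section 2.1]{PRS}. The passage from the plane to dimension $d$ follows \cite{KP2}, and the symmetry that exchanges the axes is standard. Our contribution is the evaluation by moments in \eqref{slice}--\eqref{moments}, which replaces the long part of the earlier proof. Everything that we use is proved below.

Section \ref{prelim} describes the partitions, Section \ref{results} states the results, and Section \ref{proofs} proves them. Section \ref{concl} is a brief conclusion.

\section{Preliminaries on stratified sampling and the partition models}\label{prelim}

\subsection{Stratified sampling}
Let $[0,1]^d$ be partitioned, up to null sets, into cells $\Omega_1,\dots,\Omega_N$ of volume $1/N$. The stratified sample $\cP$ consists of $N$ independent points, the $i$th being uniform in $\Omega_i$. That point lies in $[0,z)$ with probability
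\[
q_i(z)=N\lambda(\Omega_i\cap[0,z)).
\]
Thus $\#(\cP\cap[0,z))$ is a sum of independent Bernoulli variables and has mean $N\lambda([0,z))$. Integrating its variance over $z$ gives
\begin{equation}\label{var}
N^2\,\E L_2^2(\cP)=\sum_{i=1}^N\int_{[0,1]^d}(q_i-q_i^2)\,dz .
\end{equation}

\subsection{The partition models}
From now on $m,d\ge2$ are integers, $N=m^d$ and $0\le\theta\le\pi/2$.

\textbf{Step one: the planar cut.} Let $I=[0,2]\times[0,1]$ and
\[
A_1=\{(x,y)\in I:(x-1)\sin\theta+(y-\tfrac12)\cos\theta\le0\},\qquad A_2=I\setminus A_1 .
\]
The cut passes through the centre of $I$, so these convex sets both have area $1$. It is a diagonal of $I$ when $\theta$ equals $\theta_0=\arctan\frac12$. We measure its tilt by
\begin{equation}\label{c}
c=c(\theta)=\begin{cases}2\tan\theta,&0\le\theta\le\theta_0,\\[2pt]
\frac12\cot\theta,&\theta_0\le\theta\le\pi/2.\end{cases}
\end{equation}
This parameter increases strictly from $0$ to $1$ on the first interval and decreases strictly to $0$ on the second.

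\textbf{Step two: insertion into the grid.} Let $\mathbf a=(1-\frac2m,1-\frac1m,\dots,1-\frac1m)$. The box $B=\prod_{j=1}^d[a_j,1]$ is the union of two grid cubes of side $1/m$. Replace them by
\[
\Omega_i=\mathbf a+\tfrac1m\big(A_i\times[0,1]^{d-2}\big),\qquad i=1,2,
\]
and keep the other grid cubes as $\Omega_3,\dots,\Omega_N$. The stratified sample of this partition is $\cP_\theta$. The position of $B$ is that of \cite{KP2}. In \cite{XX1} the coordinates $a_3,\dots,a_d$ are left unspecified, and Remark \ref{position} covers the other choices.

\section{Expected $L_2$-discrepancy of the stratified samples}\label{results}

\subsection{Comparison with jittered sampling}

\begin{thm}\label{compare}
Let $m,d\ge2$ and $0\le\theta\le\pi/2$. Then
\[
\E L_2^2(\cP_\theta)\le \E L_2^2(\cP_{\pi/2}),
\]
with equality exactly when $\theta\in\{0,\pi/2\}$. The left side is strictly decreasing on $[0,\theta_0]$ and strictly increasing on $[\theta_0,\pi/2]$.
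\end{thm}

\begin{rem}
This contains \cite[Theorem 3.1]{XX1} together with its equality cases. The strict inequality at $\theta=\theta_0$ is the result of \cite{KP2}.
\end{rem}

\subsection{Exact value and upper bound}
With $c$ as in \eqref{c}, define
\begin{equation}\label{P}
P(\theta)=-\frac{c}{12}+\frac{c^2}{30}+\frac{c^3}{180}.
\end{equation}
Substituting for $c$ shows that this is the function of \cite{XX1}:
\[
P(\theta)=\begin{cases}
-\frac16\tan\theta+\frac2{15}\tan^2\theta+\frac2{45}\tan^3\theta,&0\le\theta\le\theta_0,\\[4pt]
-\frac1{24}\cot\theta+\frac1{120}\cot^2\theta+\frac1{1440}\cot^3\theta,&\theta_0\le\theta\le\pi/2.
\end{cases}
\]

\begin{thm}\label{bound}
Let $m,d\ge2$, $N=m^d$ and $0\le\theta\le\pi/2$. Then
\begin{equation}\label{exact}
\E L_2^2(\cP_\theta)=\frac1{N^2}\Big[\Big(\frac m2\Big)^d-\Big(\frac m2-\frac16\Big)^d\Big]+\frac{P(\theta)}{3^{d-2}N^3},
\end{equation}
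and consequently
\begin{equation}\label{upper}
\E L_2^2(\cP_\theta)\le\frac{d}{N^{1+1/d}}+\frac{P(\theta)}{3^{d-2}N^3}.
\end{equation}
\end{thm}

\begin{rem}
The bound \eqref{upper} is \cite[Theorem 3.5]{XX1}, and the identity \eqref{exact} is \cite[Theorem 3.1]{XX2}.
\end{rem}

\subsection{Examples}
The horizontal and vertical cuts have $c=0$ and $P=0$. The angle $\pi/4$ has $c=\frac12$ and $P=-\frac{47}{1440}$. By Theorem \ref{compare}, the unique best angle in $[0,\pi/2]$ is $\theta_0$. There $c=1$ and $P=-\frac2{45}$, so
\[
\E L_2^2(\cP_{\theta_0})\le\frac{d}{N^{1+1/d}}-\frac{2}{45\cdot3^{d-2}N^3}.
\]

\section{Proofs}\label{proofs}

Both theorems follow from the exact value of the gain. It is stated in \cite[Lemma 4.1]{XX1}, and we prove it directly from \eqref{var}.

\begin{lma}\label{gain}
For $m,d\ge2$ and $0\le\theta\le\pi/2$,
\begin{equation}\label{diff}
\E L_2^2(\cP_\theta)-\E L_2^2(\cP_{\pi/2})=\frac{P(\theta)}{3^{d-2}N^3}.
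\end{equation}
\end{lma}

\subsection{Proof of Lemma \ref{gain}}

\textbf{Step one: only a product matters.} The functions $s=q_1+q_2$ and $q_3,\dots,q_N$ do not depend on $\theta$. Since
\[
(q_1-q_1^2)+(q_2-q_2^2)=s-s^2+2q_1q_2,
\]
the only part of \eqref{var} that depends on $\theta$ is $2\int q_1q_2$. Put
\[
F_i(x,y)=\lambda\big(A_i\cap([0,x]\times[0,y])\big),\qquad J(\theta)=2\int_IF_1F_2\,dx\,dy .
\]
For $i=1,2$, the function $q_i$ vanishes outside $B$, and at $z=\mathbf a+w/m\in B$ it equals $F_i(w_1,w_2)\prod_{j\ge3}w_j$. As $dz=dw/N$ and $\int_0^1w_j^2\,dw_j=\frac13$, we obtain
\begin{equation}\label{reduce}
\E L_2^2(\cP_\theta)-\E L_2^2(\cP_{\pi/2})=\frac{J(\theta)-J(\pi/2)}{3^{d-2}N^3}.
\end{equation}

\textbf{Step two: one shape suffices.} If $\theta\ge\theta_0$, then
\begin{equation}\label{shape}
A_1=\{(x,y)\in I:x\le g(y)\},\qquad g(y)=1+c(1-2y)\in[0,2].
\end{equation}
If $\theta<\theta_0$, then $A_1$ is given by $y\le\frac12+(1-x)\tan\theta$, and the involution $(x,y)\mapsto(2y,x/2)$ of $I$ carries it to the set \eqref{shape}. This map preserves area and sends the box anchored at $0$ with a given corner to the box with the image corner. It therefore preserves $J$, and we may assume \eqref{shape} for every $\theta$.

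\textbf{Step three: evaluation by moments.} Write $r_+=\max(r,0)$ and fix $y\in(0,1]$. Let $X,X'$ be independent copies of $g(T)$, where $T$ is uniform on $[0,y]$. Measuring $A_1$ and $A_2$ by horizontal slices gives
\begin{equation}\label{slice}
F_1(x,y)=y\,\E\min(x,X),\qquad F_2(x,y)=y\,\E(x-X')_+ .
\end{equation}
For $\alpha,\beta\in[0,2]$ we have $\min(x,\alpha)=\alpha-(\alpha-x)_+$, and hence
\begin{equation}\label{oned}
2\int_0^2\min(x,\alpha)\,(x-\beta)_+\,dx=\alpha(2-\beta)^2-\tfrac13(\alpha-\beta)_+^3 .
\end{equation}
Take $\alpha=X$ and $\beta=X'$. By independence and Fubini's theorem,
\begin{equation}\label{moments}
2\int_0^2F_1F_2\,dx=y^2\Big[\E X\cdot\E\big((2-X')^2\big)-\tfrac13\,\E\big((X-X')_+^3\big)\Big].
\end{equation}

Since $g$ is affine, $X$ is uniform on the interval with centre $1+u$ and half-length $h$, where $u=c(1-y)$ and $h=cy$. (It is constant if $c=0$.) The three moments in \eqref{moments} are therefore
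\[
1+u,\qquad (1-u)^2+\frac{h^2}3,\qquad (2h)^3\int_0^1r^3(1-r)\,dr=\frac{2h^3}5 .
\]
For the last one we used that the difference of two independent uniform variables on $[0,1]$ has density $1-|r|$ on $[-1,1]$. Now integrate \eqref{moments} over $y$, using $\int_0^1y^k(1-y)^l\,dy=k!\,l!/(k+l+1)!$:
\begin{align*}
J(\theta)&=\int_0^1y^2\Big[1-u+\Big(\frac{h^2}3-u^2\Big)+\Big(u^3+\frac{uh^2}3-\frac{2h^3}{15}\Big)\Big]dy\\
&=\frac13-\frac c{12}+\Big(\frac1{15}-\frac1{30}\Big)c^2+\Big(\frac1{60}+\frac1{90}-\frac1{45}\Big)c^3
=\frac13+P(\theta).
\end{align*}
Since $P(\pi/2)=0$, equation \eqref{reduce} becomes \eqref{diff}. \qed

\subsection{Proof of Theorem \ref{compare}}
The cubic \eqref{P} vanishes at $c=0$. Its derivative $(c-1)(c+5)/60$ is negative on $[0,1)$, so it is strictly decreasing on $[0,1]$. All assertions now follow from Lemma \ref{gain} and the behaviour of $c(\theta)$ noted after \eqref{c}. \qed

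\subsection{Proof of Theorem \ref{bound}}
By Lemma \ref{gain} it is enough to treat $\theta=\pi/2$. In that case \eqref{exact} is the formula of \cite{KiP}, which can be obtained by factorising \eqref{var}. The functions $q_i$ of the grid are the products $\prod_{j=1}^d\varphi_{k_j}(z_j)$ with $0\le k_j<m$, where $\varphi_k(t)=\min(1,(mt-k)_+)$. On $[0,1]$ we have $\sum_k\varphi_k(t)=mt$, and $\int_0^1(\varphi_k-\varphi_k^2)\,dt=\frac1{6m}$ for each $k$. Hence
\[
N^2\,\E L_2^2(\cP_{\pi/2})=\Big(\sum_k\int_0^1\varphi_k\Big)^d-\Big(\sum_k\int_0^1\varphi_k^2\Big)^d=\Big(\frac m2\Big)^d-\Big(\frac m2-\frac16\Big)^d .
\]
This proves \eqref{exact}. By the mean value theorem the right side is at most $\frac d6(m/2)^{d-1}\le dN^{1-1/d}$, which proves \eqref{upper}. \qed

\begin{rem}\label{position}
Suppose that the two cells are placed instead at $a_j=1-n_j/m$ for $j\ge3$, with $n_j\in\{1,\dots,m\}$. In the derivation of \eqref{reduce}, each factor $\frac13$ then becomes $\int_0^{n_j}\min(w,1)^2\,dw=n_j-\frac23$. So $P(\theta)$ is multiplied by $\prod_{j\ge3}(3n_j-2)\ge1$ in \eqref{diff} and \eqref{exact}. As $P(\theta)\le0$, Theorem \ref{compare} and the bound \eqref{upper} hold unchanged.
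\end{rem}

\section{Conclusion}\label{concl}

For the partitions of Xian and Xu, the change in expected squared $L_2$-discrepancy is governed by one planar integral. Identity \eqref{moments} evaluates it from three moments of the position of the cut. The comparison with jittered sampling, its equality cases, the best angle and the correction term in the upper bound are then all properties of the cubic \eqref{P} on $[0,1]$.

\end{document}
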